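# Momentum slows down first order potential reduction: the exact worst-case exponent for constant steplengths

Claude

*Autonomous unpublished manuscript*

## 1 Problem and potential function

This paper concerns the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge 0. \tag{1}$$

**Assumptions I**

(A1) $f$ is convex and differentiable on $\mathbb R^n$.

(A2) $f\ge0$ on $\mathbb R^n$, and $f(x^*)=0$ for some $x^*\ge0$.

Potential reduction methods [5, 11] solve (1) by decreasing

$$\phi(x)=\rho\log f(x)+H(x),\qquad H(x)=-\sum_j\log x_j. \tag{2}$$

Skajaa [7] applied the proximal gradient (PG) algorithm to (2) with the constant steplength $t=\epsilon/(2\rho\lambda)$, where $\lambda$ measures the smoothness of $f$. He showed that it reaches $f\le\epsilon$ in $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, with a factor polynomial in the other data. He asked whether the accelerated (APG) algorithm needs only $\mathcal O(\epsilon^{-1/2})$ iterations, as his experiments suggested.

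For constant steplengths we show that acceleration makes the worst case *worse*, and we determine by how much. Fix $\gamma=1-n/\rho\in(0,1)$ and $a>0$, and let $t=\epsilon^a/(2\rho\lambda)$. Consider smooth instances with bounded initial level set whose dimension and constants are polylogarithmic in $1/\epsilon$. Theorem 3 gives the following.

- If $a<2+\frac2{3\gamma}$, which includes the steplength of [7], no power of $1/\epsilon$ bounds the number of APG iterations.
- If $a>2+\frac{2}{3\gamma}$, the worst-case number is $\epsilon^{-a/2-1/(3\gamma)+o(1)}$. The infimum of these exponents is
$$1+\frac{2\rho}{3(\rho-n)}>\frac53 .$$
- If instead $\rho=n+\sqrt n$, no power of $1/\epsilon$ is a bound for any $a$.

The usual analysis of APG [2, 10] does not apply because $\log f$ is not convex. Nonconvex analyses such as [3] change the algorithm and measure stationarity. We know of no published complexity bound for the unmodified algorithm on (2).

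We think of APG as a particle with friction, following [8]. Our upper bound is a discrete form of the virial identity of mechanics, and related multipliers appear in [1, 8]. For the lower bound we prescribe the iterates and recover $f$ by the interpolation theorem of [9], as was done for heavy-ball cycles in [4]. Slow trajectories of the continuous-time method for convex potentials are constructed in [6].

## 2 Accelerated potential reduction algorithm

### 2.1 Description of algorithm

Let $e$ denote the all-ones vector and $\|\cdot\|$ the Euclidean norm. From $x_{-1}=x_0=e$, the APG-algorithm computes

$$y_k=x_{k-1}+m_k(x_{k-1}-x_{k-2}),\qquad m_k=\frac{k-2}{k+1}, \tag{3}$$

$$x_k=\operatorname{prox}_{tH}(y_k-t\rho g_k),\qquad g_k=\frac{\nabla f(y_k)}{f(y_k)}. \tag{4}$$

Here $\operatorname{prox}_{tH}(v)$ minimizes $tH(u)+\frac12\|u-v\|^2$ over $u$. Put $h=\sqrt{\rho t}$, and let $1/x$ denote the componentwise reciprocal. Then (4) is equivalent to $x_k>0$ and

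$$G_k:=\frac{y_k-x_k}{h^2}=g_k-\frac1{\rho x_k}. \tag{5}$$

Iteration $k$ corresponds to time $\tau=kh$.

### 2.2 Convergence and complexity for short steps

Let $\mathcal L_e=\{x>0:\phi(x)\le\phi(e)\}$, with $\log0=-\infty$.

**Assumptions II**

(A3) $\rho>n$.

(A4) $\|x\|_\infty\le M$ and $\|\nabla f(x)\|_\infty\le M$ on $\mathcal L_e$.

(A5) $\lambda\ge1$, and $f(x+d)\le f(x)+\nabla f(x)^Td+\lambda\|d\|^2$ for all $x,d$.

We impose (A5) on all of $\mathbb R^n$ because $y_k$ may be infeasible. Together with (A2), it gives $\|\nabla f\|^2\le4\lambda f$, so $\sqrt f$ is $\sqrt\lambda$-Lipschitz.

Let $\gamma=1-n/\rho$. For $0<\theta\le1$ we have $\phi((1-\theta)x^*+\theta e)\le\phi(e)+\rho\gamma\log\theta$. Hence $\|x^*\|_\infty\le M$.

Let $0<\epsilon<f(e)$. With an absolute constant $C_0$ to be chosen later, define

$$\Lambda=1+\log\frac{Mf(e)}\epsilon,\qquad k_0=\Big\lceil\Lambda+\frac{M\sqrt{2n\Lambda}}h\Big\rceil,\qquad N=\Big\lceil k_0\Big(\frac{C_0Mf(e)}{\epsilon}\Big)^{\frac1{3\gamma}}\Big\rceil .$$

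We require the steplength to satisfy

$$\omega:=\frac{2\lambda h^2}\epsilon\le\frac1{32\Lambda N}. \tag{6}$$

Write $d_k=x_k-x_{k-1}$, $K_k=\|d_k\|^2/(2h^2)$ and $E_k=\phi(x_k)/\rho+K_k$.

**Lemma 1.** *Suppose that (6) holds, $1\le k\le N$, and $f(x_j)>\epsilon$ for $j<k$. Then $f(y_k)\ge\epsilon/2$ and*

$$E_k\le E_{k-1}-(1-m_k^2-8\omega)K_{k-1}\le E_0. \tag{7}$$

*Proof.* By induction $E_{k-1}\le E_0$, so $x_{k-1}\in\mathcal L_e$. Thus $\phi(x_{k-1})/\rho\ge\log(\epsilon/M)$ and $K_{k-1}\le\Lambda$. It follows that $\sqrt{f(y_k)}\ge\sqrt\epsilon(1-\sqrt{\omega\Lambda})$. Therefore $f(y_k)\ge\epsilon/2$ and $\|g_k\|^2\le4\omega/h^2$.

The number $q=g_k^T(x_{k-1}-y_k)$ satisfies $q^2\le8\omega K_{k-1}\le\frac14$, so $\log(1+q)\ge q-q^2$. By (A1) and (A5),

$$\begin{aligned}
\log f(x_{k-1})&\ge\log f(y_k)+q-8\omega K_{k-1},\\
\log f(x_k)&\le\log f(y_k)+g_k^T(x_k-y_k)+\omega h^2\|G_k\|^2 .
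\end{aligned}$$

Convexity of $H$ and (5) now give

$$(\phi(x_k)-\phi(x_{k-1}))/\rho\le G_k^Td_k+\omega h^2\|G_k\|^2+8\omega K_{k-1}.$$

Since $m_kd_{k-1}=d_k+h^2G_k$, we also have

$$K_k=m_k^2K_{k-1}-G_k^Td_k-\tfrac{h^2}2\|G_k\|^2 .$$

Adding proves the first inequality in (7). The second holds because $K_0=0$ and $1-m_k^2\ge3/(k+1)\ge8\omega$ for $2\le k\le N$. □

The next lemma shows that the kinetic energy $K_k$ averages at least about $\gamma/2$.

**Lemma 2.** *If (6) holds and $f(x_k)>\epsilon$ for all $k\le N$, then*

$$\sum_{k=k_0}^{N-1}\frac{2K_k}k\ge\gamma\log\frac N{k_0}-\mathcal O(1),$$

*with an absolute constant.*

*Proof.* By Lemma 1, $K_k\le\Lambda$ and $x_k\in\mathcal L_e$ for $k\le N$. We have

$$g_k^T(y_k-x^*)\ge1,\qquad (1/x_k)^T(x_k-x^*)\le n,\qquad |g_k^T(x_k-y_k)|\le4\sqrt{2\omega\Lambda}\le N^{-1/2}.$$

Hence $G_k^T(x_k-x^*)\ge\gamma-N^{-1/2}$. The numbers $P_k=d_k^T(x_k-x^*)/h^2$ satisfy $|P_k|\le k_0$ and

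$$P_k=m_kP_{k-1}+m_kd_{k-1}^Td_k/h^2-G_k^T(x_k-x^*).$$

Therefore

$$K_{k-1}+K_k\ge\gamma-N^{-1/2}+P_k-P_{k-1}-\frac{3k_0}{k+1}.$$

Divide by $k$ and sum over $k_0<k<N$. After summation by parts, all terms on the right except those containing $\gamma$ contribute $\mathcal O(1)$. □

**Theorem 1.** *Under (A1)–(A5) and (6), the APG-algorithm produces an $x_k$ with $f(x_k)\le\epsilon$ and $k\le N$.*

*Proof.* Suppose not. Since $1-m_{k+1}^2\ge6/k-21/k^2$, Lemmas 1 and 2 give

$$E_0-E_N\ge3\gamma\log\frac N{k_0}-\mathcal O\Big(1+\frac\Lambda{k_0}+\omega\Lambda N\Big)\ge\log\frac{C_0Mf(e)}\epsilon-\mathcal O(1).$$

But $E_0-E_N\le\log(Mf(e)/\epsilon)$. This is a contradiction for a large absolute $C_0$. □

## 3 Worst-case instances

We now show that both the iteration count $N$ and the restriction (6) have the right exponents.

Fix $\gamma\in(0,1]$ and $\delta>0$, then a sufficiently small $\eta>0$, and let $h\to0$. Set

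$$n=\lceil\log^5(1/h)\rceil,\qquad b=h^\eta,\qquad T_*=h^{-1/(1+3\gamma)}.$$

In this section $\rho>n$ is any number with $1-n/\rho\le\gamma$, and $1\le T\le T_*$.

The constants in $\mathcal O(\cdot)$ and the constants $c>0$ are absolute. Terms $o(\cdot)$ are uniform in $\rho$, $T$ and time. The letter $B$ denotes a bound of the form $h^{-\mathcal O(\eta^2)}$, which may change from line to line. Thus $B$ absorbs powers of $\log(1/h)$, and $Bb^c\to0$ for each of the finitely many $c$ that occur.

### 3.1 From iterates to functions

**Lemma 3.** *Let $x_{-1}=x_0=e$, and let finitely many points $x_k>0$ and a point $x^*>0$ be given. Define $y_k$ by (3) and $g_k$ by (5), and suppose all these points lie in a box $[-M_0,M_0]^n$. Let $0<f_k\le1$ satisfy $f_k\|g_k\|^2\le1$. Add an index $*$ with $y_*=x^*$, $f_*=0$, $g_*=0$. Suppose that, for all $k\ne*$ and all $j\ne k$,*

$$J:=\frac{f_j}{f_k}-1-g_k^T(y_j-y_k)\ \ge\ \frac{\|f_jg_j-f_kg_k\|^2}{2f_k}. \tag{8}$$

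*Then there is an $f$ with $f(y_k)=f_k$ on which APG generates the $x_k$. It satisfies (A1)–(A5) with $\lambda=1$ and with $M$ depending only on $M_0$.*

*Proof.* By [9], finitely many triples $(y_i,v_i,f_i)$ are points, gradients and values of a convex function with 1-Lipschitz gradient if and only if

$$f_j\ge f_i+v_i^T(y_j-y_i)+\tfrac12\|v_j-v_i\|^2\quad\text{for all }i,j.$$

Our hypotheses imply this for $v_i=f_ig_i$. The interpolant has minimum $0$ at $x^*$. Add to it half the squared distance to the box. This leaves the data unchanged and gives (A5) with $\lambda=1$.

On $\mathcal L_e$ we have $f(x)\le\max(1,\|x\|_\infty)$. Quadratic growth then bounds $\|x\|_\infty$, and $\|\nabla f\|^2\le4f$ bounds the gradient. The iterates agree by (5) and induction. □

We divide the coordinates into blocks. In all blocks but one, $x_k=X(kh)$ for a smooth positive curve $X$ with $X(\tau)=e$ for $\tau\le3/4$. For such a curve define

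$$G(\tau)=-\frac{X(\tau)-2X(\tau-h)+X(\tau-2h)}{h^2}-\frac3{\tau+h}\cdot\frac{X(\tau-h)-X(\tau-2h)}h,$$

$$Y=X+h^2G,\qquad g=G+\frac1{\rho X},\qquad \ell(\tau)=\int_0^\tau g^T\dot Y. \tag{9}$$

At $\tau=kh$, the first three are the blocks of $G_k$, $y_k$ and $g_k$. The function $\ell$ will be the block's contribution to $\log f_k$.

For two times $\tau$ and $\tilde\tau=\tau+s$, a tilde marks values at $\tilde\tau$. We call $g^T(\tilde Y-Y)$ the block's *linear term*, and

$$D=\tilde\ell-\ell-g^T(\tilde Y-Y)$$

its *gap*.

### 3.2 Rotors

A rotor is a rapid oscillation that stays away from its earlier positions. It supplies slack in (8). Let $d=\lceil\log^4(1/h)\rceil$.

**Lemma 4.** *There are $\omega_1,\dots,\omega_d\in[1,2]$ such that $\Gamma(u)=\frac1d\sum_j\cos\omega_ju$ satisfies, for $|u|\le h^{-2-1/\delta}$,*

$$1-\Gamma(u)\ge c\min(1,u^2),\qquad|\Gamma(u)|\le\frac2{|u|}+o\Big(\frac1{\log(1/h)}\Big).$$

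*Proof.* For $|u|\le1$ both bounds hold for any frequencies. Choose the frequencies independently and uniformly. For $|u|\ge1$, the mean of $\Gamma(u)$ has modulus at most $|\sin(u/2)/(u/2)|\le\min(0.96,2/|u|)$.

Apply Hoeffding's inequality on a grid of spacing $h$, and use that $\Gamma$ and its mean are 2-Lipschitz. With positive probability, the deviation from the mean is at most $\log^{-5/4}(1/h)$ on the whole range. □

All time differences below, divided by the rotor's scale $W$, lie in this range. The *plain* curve is

$$C(u)=d^{-1/2}\big(\omega_j^{-1}\cos\omega_ju,\ \omega_j^{-1}\sin\omega_ju\big)_{j\le d}.$$

The *extended* curve has the additional coordinate $\cos u$. Put $\iota=0$ in the first case and $\iota=1$ in the second. In both cases $C''=-\Omega^2C$, where $\Omega$ is diagonal with entries in $[1,2]$.

A *rotor* is a block

$$X=e+w,\qquad w(\tau)=WA(\tau)\,C(\tau/W),$$

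with $\sqrt h\le W\le b$. Its amplitude $A:\mathbb R\to[0,\infty)$ is smooth, vanishes for $\tau\le3/4$, has $A^2=\mathcal O(\log(1/h))$, and has its first five derivatives bounded by $B$.

**Lemma 5.** *A rotor has the following properties.*

*(a) We have $\|g\|\le B/W$ and $\|\dot w\|^2=A^2(1+\iota\sin^2(\tau/W))+\mathcal O(BW)$. Moreover,*

$$\dot\ell=\frac{d}{d\tau}\Big[\frac1\rho\sum_j\log X_j-\frac{\|\dot w\|^2}2\Big]-\frac{3\|\dot w\|^2}\tau+\mathcal O\Big(\frac{Bh}{W^2}\Big).$$

*If $A\ge1$ is constant on $[\tau-2h,\tau]$, the last $B$ may be replaced by $A^2$.*

*(b) Let $|s|\le b^{1/4}$, $\mu=\min(1,|s|/W)$ and $\nu^2=A^2\mu^2+s^2$. Then*

$$D\ge cA^2\mu^2-o(\nu^2),\qquad\|\tilde g-g\|\le B\nu/W,\qquad|\tilde\ell-\ell|\le\iota A^2\mu+B|s| .$$

*(c) Let $|s|>b^{1/4}$, or let $\tilde Y=e$ and $\tilde A=0$. Then the linear term is at most*

$$-A^2+o\Big(\frac{A\tilde A}{\log(1/h)}\Big)+\frac{\iota\tilde A^2}4+BW .$$

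*The third summand may be omitted if $A=0$.*

*Proof.* Taylor's formula gives $G=-\ddot w-3\dot w/\tau+\mathcal O(Bh/W^2)$ and $\dot Y=\dot w+\mathcal O(Bh^2/W^2)$. For constant amplitude, $B$ can be replaced by $A$ here. Together with $\dot w=AC'+W\dot AC$, this proves (a).

The remainder in the formula for $\|\dot w\|^2$ has derivative $\mathcal O(B)$, so the last bound in (b) also follows.

For the rest of (b), put $\varsigma=|s|/\mu=\max(|s|,W)\le b^{1/4}$ and $\hat A=A+\varsigma^2$. Then $\hat A\mu\le2\nu$. A nonnegative function satisfies $\dot A^2\le2A\sup|\ddot A|$. So, between $\tau$ and $\tilde\tau$ and within $2h$ of them, the amplitude is at most $B\hat A$, and

$$|\dot A|\le B\sqrt{\hat A},\qquad\|w^{(i)}\|\le B\hat AW^{1-i}\quad(0\le i\le4).$$

Consequently $\|\dot Y\|\le B\hat A$, and both $\|\tilde G-G\|$ and $\|\tilde g-g\|$ are at most $B\nu/W$.

Let $Q(v)=\|\Omega v\|^2/(2W^2)$ and write $g=e/\rho+\nabla Q(Y-e)+R$. Explicitly,

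$$R=(G+\ddot w)-2\dot AC'-W\ddot AC-h^2\Omega^2G/W^2+(1/X-e)/\rho .$$

Since $h\le W^2$, we get $\|R\|+W\|\dot R\|\le B\sqrt{\hat A}$. Now

$$D=Q(\tilde Y-Y)+\int_\tau^{\tilde\tau}(R(\sigma)-R(\tau))^T\dot Y(\sigma)\,d\sigma .$$

The modulus of the integral is at most

$$B\hat A^{3/2}\mu|s|=B(\hat A\mu)^{3/2}(\varsigma|s|)^{1/2}=o(\nu^2).$$

Similarly $|\tilde A-A|\le B\sqrt{\hat A}\,|s|=o(\nu)$. Hence $(\tilde Y-Y)/W$ differs from $A(C(\tilde\tau/W)-C(\tau/W))$ by $o(\nu)$. By Lemma 4, the latter vector has norm at least $cA\mu$. This proves (b).

For (c), the linear term equals $\nabla Q(w)^T(\tilde w-w)+\mathcal O(BW)$. The plain coordinates contribute $A\tilde A\,\Gamma(s/W)-A^2$, and Lemma 4 applies. The additional coordinate contributes

$$A\cos(\tau/W)\big(\tilde A\cos(\tilde\tau/W)-A\cos(\tau/W)\big)\le\tilde A^2/4 .\qquad\square$$

### 3.3 Description of the trajectory

There are four blocks.

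- A *starter* gets the motion going from rest.
- A *carrier* holds most coordinates and makes friction remove energy at the slowest rate allowed by Lemma 2.
- A plain *slow rotor*, with $W_1=b$ and amplitude $A_1=\sqrt V$, supplies slack during this motion.
- An extended *fast rotor*, with $W_2=\sqrt{hT_*}$ and amplitude $A_2$, eventually cancels the friction. It is used only if $T=T_*$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$.

**The starter.** This is one coordinate. Let $S$ be a large absolute constant and $\psi(\xi)=\frac12(1+S-\xi)_+^2$. The coordinate follows (3) with $x_k=y_k-h^2\psi'(y_k)$. Its contribution to $\log f_k$ is $\ell^0(y_k)$, where

$$\ell^0(y)=\psi(y)+\int_1^y\frac{d\xi}{\rho(\xi-h^2\psi'(\xi))}.$$

The derivative of $\ell^0$ at $y_k$ is the gradient required by (5).

We use the standard estimate for accelerated gradient descent [8, 10]. With $v_k=x_{k-1}+\frac{k+1}2d_k$, it reads

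$$\tfrac12(k+1)^2h^2\psi(x_k)+(v_k-1-S)^2\le S^2 .$$

It follows that $x_k\le1+2S$, that $d_k=\mathcal O(h)$ for $kh\ge\frac12$, and that $\psi(y_k)=o(1)$ for $kh\ge1/b$.

The sequence $y_k$ is increasing, with $y_{k+1}-y_k\ge d_{k+1}$. While $-\psi'(y_k)\in[S/2,S]$, induction places $d_k$ between $Sh^2(k+2)/8$ and $Sh^2(k+2)/4$ for $k\ge2$. These bounds keep $-\psi'(y_k)$ in that range for $kh\le\frac32$. Writing $\Delta\xi$ for the change in this coordinate of $y$, we obtain

$$|\Delta\xi|\ge\tfrac S{16}|\tilde\tau^2-\tau^2|,\qquad D^0\ge\tfrac13(\Delta\xi)^2\qquad(\tau,\tilde\tau\le\tfrac32). \tag{10}$$

At all times, $D^0\ge-\mathcal O((\Delta\xi)^2/\rho)$.

**The carrier.** It has $m+1$ auxiliary coordinates, where $m=\lceil11/\eta^2\rceil$, and all the $n'=n-o(n)$ remaining coordinates. The latter share a common value $r$. Put

$$\beta=n'/\rho,\qquad\kappa=\gamma+\eta,\qquad p=\beta+\kappa\in[1+\eta/2,\,3],\qquad r_0=h^{3\eta^2}.$$

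Let $e_0,\dots,e_m$ be the auxiliary unit vectors, and define recursively

$$u_i=\Big(e,\ -\tfrac12e_i+\sum_{l<i}2(1+1/\kappa)\|u_l\|^2e_l\Big).$$

The norms are bounded by a power of $n$ depending only on $\eta$, and

$$u_i^Tu_j\le-\|u_i\|^2/\kappa\qquad(i<j). \tag{11}$$

The carrier's position is always of the form

$$Z=Z^*+(r-r_0)u_i,\qquad Z^*=e-(1-r_0)u_0,\qquad r\ge r_0 .$$

Write $z=\|Z-Z^*\|$. A *throw* of height $\bar r$ along $u_i$ is the solution of

$$\|u_i\|^2\ddot r=-\kappa/r$$

that rises from $r_0$ to $\bar r$ and returns to $r_0$. We smooth its ends by replacing $z$ with $z\chi(z/r_0)$. It then starts and ends at rest at $Z^*$, and

$$\tfrac12\|\dot Z\|^2=\kappa\log(\bar r/r)\quad(z\ge r_0),\qquad\|\dot Z\|^2+r_0\|\ddot Z\|=\mathcal O(\eta^2\log(1/h))\quad(z\le r_0). \tag{12}$$

**The schedule.** Let $\tau_0=1/b$, and define

$$E(\tau)=-\int_0^\tau\frac{3}{\sigma}\big(\|\dot Z\|^2+V\big)d\sigma,\qquad E_*=E(\tau_0)-\log\frac1b-3(\kappa+2\eta)\log T-1 .$$

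For $\tau\le1$ let $A_1=\sqrt{4+9r_0}\,\chi(2\tau-1)$. From time $1$ until the end of step 3 below, let

$$V=v+\frac{9r_0}r+\Big(1-\chi\Big(\frac z{2r_0}\Big)\Big)\Big(2(E-E_*)+2\log\frac1b\Big), \tag{13}$$

with $v=4$ initially. The last summand vanishes until after $\tau_0$. From then on, (13) and the definition of $E$ form a linear differential equation.

1. The carrier rests at $e$ until $\tau_0$. It then performs the falling half of a throw along $u_0$, with the force multiplied by $\chi((\tau-\tau_0)/r_0)$. The height is $1-o(1)$. This is *epoch* 0, and we put $c_0=E(\tau_0)$.

2. It rests at $Z^*$ until $E=E(\tau_0)-\log(1/b)$. This happens at a time $\tau_1\le2\tau_0$. During a unit interval of this rest, $v$ is lowered smoothly to $\eta$.

3. It performs consecutive throws as long as $E>E_*+1$ at launch. The throws of epoch $i\ge1$ are along $u_i$, with heights given by $E-\kappa\log\bar r=c_i$ at launch. The constant $c_i$ is chosen so that the first height is $h^{\eta^2}$. When a height would fall below $h^{2\eta^2}$, the next epoch begins instead. Call the final landing time $T'$.

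4. If $T<T_*$, the trajectory ends at $T'$. If $T=T_*$, the carrier stays at $Z^*$. We continue $V$ smoothly to a constant $2\log(1/b)+\mathcal O(1)$ and hold it until $2T'$. On $[2T',2T'+1]$ we raise $A_2$ from $0$ to an absolute constant $A_*\ge4$. On $[2T'+1,2T'+2]$ we lower $A_1$ to $0$. The trajectory continues at least to iteration $h^{-1/\delta}$.

A throw lasts at most time $B$, so $E$ changes by $o(1)$ during it. Each completed epoch $i\ge1$ lowers $E$ by at least $\kappa\eta^2\log(1/h)$, so $m$ epochs suffice. Also $c_i-c_{i+1}\to\infty$ for every $i\ge0$.

The auxiliary coordinates stay in $[\frac12,2]$. The derivatives of $Z,A_1,A_2$ up to order five are bounded by $B$.

**Cancelling friction.** In step 4, for $\tau\ge2T'+3$, put

$$P=-\frac{d}{d\tau}\frac{\|\dot w\|^2}2=-\frac{A_*^2}{2W_2}\sin\frac{2\tau}{W_2}.$$

We show below that $T'\ge T$. Thus $1/\tau\le h/W_2^2$, and Lemma 5(a) gives, for the fast rotor,

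$$\dot\ell^2=P+\frac d{d\tau}\frac1\rho\sum_j\log X_j+\mathcal O\Big(\frac{A_*^2h}{W_2^2}\Big). \tag{14}$$

Over an interval of length $\pi W_2$, the last term integrates to $\mathcal O(A_*^2h/W_2)$. On the other hand, $h\int P^2=\pi A_*^4h/(8W_2)$. Fix $A_*$ large. On each successive such interval we can then choose a constant $\vartheta\in[-\frac1{20},\frac1{20}]$ for which $h\vartheta\int P^2$ cancels the integral of the last term exactly.

Let $I(\tau)=\int_{2T'+3}^\tau h\vartheta P^2$, and let $I=0$ at earlier times. Then $\ell^2+I=\mathcal O(1)$ at all times.

From now on $\ell$ denotes the sum of the four block contributions and $I$. We set

$$f_k=b^4\exp\ell(kh).$$

The point $x^*$ has starter coordinate $1+3S$, rotor coordinates $e$, and carrier coordinates $Z^*$.

**Lemma 6.** *We have $T'\ge T$. For $\tau\ge\tau_0$ in epoch $i$ with $z\ge r_0$,*

$$\ell=c_i+p\log r-V/2+o(1). \tag{15}$$

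*For $\tau\le\tau_0$ we have $\ell(\tau)\ge\ell(\tau_0)-o(1)$. Furthermore,*

$$\begin{aligned}
\ell&\ge E_*-\mathcal O(\eta^2\log(1/h))&&\text{if }z>2r_0,\\
\ell&\le E_*-\log(1/b)+\mathcal O(1)&&\text{if }z\le r_0,\\
E_*-\mathcal O(\log(1/b))\le\ell&\le\mathcal O(1)&&\text{always.}
\end{aligned} \tag{16}$$

*Proof.* A throw in step 3 has duration of order $\bar r\|u_i\|/\sqrt\kappa$, and $r_0/\bar r\le h^{\eta^2}$. Along its unsmoothed part,

$$\frac d{d\tau}\big(\|u_i\|^2r\dot r\big)=\|\dot Z\|^2-\kappa .$$

The part with $z\le2r_0$ lasts time $\mathcal O(r_0)$, and the average of $r_0/r$ over the throw is $o(1)$. So $\|\dot Z\|^2+V$ has average $\kappa+\eta+o(1)$ over each throw. Hence

$$E(\tau_1)-E(T')=3(\kappa+\eta+o(1))\log(T'/\tau_1).$$

Since $E_*\le E(T')\le E_*+1$, we get $T\le T'\le BT^{1+2\eta/\gamma}/b$. For small $\eta$ this implies $BhT'/b^2\to0$.

For the carrier, (9) gives

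$$g=-\ddot Z-3\dot Z/\tau+1/(\rho Z)+\mathcal O(Bh).$$

Integrate this and Lemma 5(a). The accumulated error is $\mathcal O(BhT'/b^2)+o(1)$, so

$$\ell=\psi(y)+E+\beta\log r-\tfrac12\|\dot Z\|^2-\tfrac12V+\ell^2+I+o(1).$$

Here $\ell^2+I=0$ before $2T'$. Up to time $T'$, the claims now follow from (12) and (13).

On $[T',2T']$, the energy $E$ falls by $(3\log2+o(1))V$. This exceeds the increase $V/2$ in $\ell$ when the slow rotor stops. Since $V=\mathcal O(\log(1/b))$ there, (16) remains valid. □

### 3.4 Complexity of the APG-algorithm

**Proposition 1.** *The trajectory satisfies the hypotheses of Lemma 3, with an absolute $M_0$.*

*Proof.* Outside the fast rotor, $\|g\|\le B/b$. From time $T'$ on, (16) gives $\exp\ell=\mathcal O(T^{-3\gamma})$, and $T_*^{-3\gamma}=W_2^2$. Therefore

$$f_k\|g_k\|^2\le Bb^2\quad\text{for all }k. \tag{17}$$

It remains to prove (8). Let $\tau=kh$, $\tilde\tau=jh$ and $\Delta=\tilde\ell-\ell$. For $j\ne*$,

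$$J=(\exp\Delta-1-\Delta)+\sum_{\text{blocks}}D+(\tilde I-I). \tag{18}$$

If $\tau,\tilde\tau\le\frac34$, only the starter moves. Then $J\ge(\Delta\xi)^2/3$, whereas the right side of (8) is $\mathcal O(b^4(\Delta\xi)^2)$. The other pairs are either near or far.

*Near pairs: $|s|\le b^{1/4}$.* Put $\Sigma=s^2+A_1^2\mu_1^2+A_2^2\mu_2^2$, with $\mu_i=\min(1,|s|/W_i)$. We claim that

$$\sum_{\text{blocks}}D\ge c\Sigma .$$

If $\tau\le1$, the carrier is at rest, and the claim follows from (10) and Lemma 5(b).

If $\tau>1$, some rotor has $A_i^2\ge\eta$, and hence $A_i^2\mu_i^2\ge\eta s^2/\sqrt b$. The gaps of the starter and the carrier are at least $-Bs^2=-o(\Sigma)$. Lemma 5(b) again proves the claim.

Next suppose that $\tilde I\ne I$. Then $A_1=0$ and $A_2=A_*$ at both times. Put $u=|s|/W_2$.

- If $u\ge\sqrt{W_2}$, then $|\tilde I-I|=\mathcal O(|s|)=o(\mu_2^2)$.
- If $u<\sqrt{W_2}$, then (14) gives $\Delta=P(\tau)s+o(u)$. Two distinct iterates have $|s|\ge h$. Taking the supremum between the two times, we obtain
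$$|\tilde I-I|\le\tfrac1{20}s^2\sup P^2\le\tfrac1{10}\Delta^2+o(u^2).$$
Since $\Delta=o(1)$, the first term of (18) absorbs $\Delta^2/10$.

Thus $J\ge c\Sigma$ for every near pair. The right side of (8) is at most

$$f_k(\exp\Delta-1)^2\|g_j\|^2+f_k\|g_j-g_k\|^2 .$$

By Lemma 5(b), $\Delta=\mathcal O(1)$ and $\Delta^2\le B\Sigma$. The same lemma and the bounds used for (17) show that this expression is at most $Bb^2\Sigma=o(\Sigma)$. This proves (8).

*Far pairs: $|s|>b^{1/4}$, or $j=*$.* By (17), the right side of (8) is at most $Bb^2(1+f_j/f_k)$. The total linear term has modulus at most $B$. It is therefore enough to prove $J\ge\sqrt b$.

For $j=*$ we take $\tilde\tau=\infty$, $\tilde r=r_0$ and $\tilde z=0$. By Lemma 5(c), the slow rotor's linear term is at most $-V+o(1)$. Before time $2T'$, the fast rotor's is $o(1)$. For $\tau\ge\tau_0$, the starter's is $o(1)$.

(i) Let $\tau,\tilde\tau\le\frac32$. We have $|\tilde A_1-A_1|=\mathcal O(|s|)$, so Lemma 5(a),(c) give

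$$D^1\ge(1-o(1))A_1^2-\mathcal O(A_1|s|+s^2)-Bb\ge-\mathcal O(s^2).$$

One of the two times exceeds $\frac34$, so (10) gives $D^0\ge cS^2s^2$. For a large absolute $S$, we get $J\ge s^2\ge\sqrt b$.

(ii) Let $\tau\le1$ and $\tilde\tau>\frac32$. The starter's linear term is at most $-cS^2\le-3$. The others are at most $o(1)$, since $\tilde r\le1=r$. Hence $J\ge1$.

(iii) Let $1<\tau\le\tau_0+r_0$. Here $V\ge4$ and $r=1-o(1)$. By (11), the carrier's linear term is at most $o(1)$.

If $\tilde\tau>\tau$, so is the starter's, and $J\ge2$. If $\tilde\tau<\tau$, then $\ell^1(\tilde\tau)\ge\ell^1(\tau)-o(1)$, so $D^1\ge4-o(1)$. The other gaps are at least $-o(1)$, and again $J\ge2$.

(iv) Let $\tau>\tau_0+r_0$ lie in epoch $i$, with $z\ge r_0$. Put $\theta=\tilde r/r$. Up to $o(1)$, the carrier's linear term is

$$\beta(\theta-1)+\frac{\kappa\,u_i^T(\tilde Z-Z)}{r\|u_i\|^2}.$$

By (11), this is always at most $p(\theta-1)$. It is at most $p(r_0/r-1)$ if $\tilde\tau$ lies in a later epoch.

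So if $\tilde\tau$ lies in a later epoch, or if $\tilde z\le2r_0$ (which forces $\tilde r\le3r_0$), then

$$J\ge-1-p(3r_0/r-1)+V-o(1)\ge\eta-o(1).$$

Otherwise $\tilde z>2r_0$, and $\tilde\tau$ lies in epoch $i$ or earlier. We count the times before $\tau_0$ as part of epoch 0. Lemma 6 and (13) give

$$\Delta\ge p\log\theta-\tfrac92\Big(\frac{r_0}{\tilde r}-\frac{r_0}r\Big)_+-o(1).$$

For an earlier epoch this uses $c_l-c_i\to\infty$ for $l<i$. Treating $\theta\le1$ and $\theta\ge1$ separately, we get

$$\exp\Delta\ge(1-o(1))\theta^p-\frac{9r_0}{2r}.$$

Since $p\ge1+\eta/2$, the infimum over $\theta>0$ of $(1-o(1))\theta^p-1-p(\theta-1)$ is $-o(1)$. Hence

$$J\ge V-\frac{9r_0}{2r}-o(1)\ge\eta-o(1).$$

(v) Let $z<r_0$. If $\tilde z>2r_0$, then (16) gives $\exp\Delta\ge1/(Bb)$, which dominates every linear term.

Now let $\tilde z\le2r_0$. Up to time $2T'+1$ we have $V\ge2\eta\log(1/h)-\mathcal O(1)$. By (12), the carrier's linear term is $\mathcal O(\eta^2\log(1/h))$, and the fast rotor's is $\mathcal O(1)$. So $J\ge1$ for small $\eta$.

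After time $2T'+1$, the carrier's linear term is at most $2+o(1)$. The fast rotor's is at most $-\frac34A_*^2+o(1)\le-11$. Again $J\ge1$. □

**Theorem 2.** *There is an absolute $M$ with the following property. Fix $\gamma\in(0,1]$ and $\delta>0$, and let $h$ be sufficiently small. Let $n=\lceil\log^5(1/h)\rceil$, let $\rho>n$ satisfy $1-n/\rho\le\gamma$, and let $1\le T\le T_*=h^{-1/(1+3\gamma)}$.*

*Then there is an $f$ satisfying (A1)–(A5), with $\lambda=1$ and $f(e)\le1$, on which APG with steplength $t=h^2/\rho$ has*

$$\min\{f(x_k),f(y_k)\}\ge h^\delta T^{-3\gamma}\qquad\text{for all }1\le k\le T/h .$$

*If $T=T_*$, the same bound holds for all $k\le h^{-1/\delta}$.*

*Proof.* Apply Proposition 1 and Lemma 3. We have $E(\tau_0)=-\mathcal O(\log(1/b))$, so (16) gives $f(y_k)\ge h^{\mathcal O(\eta)}T^{-3\gamma}$.

By convexity, $f(x_k)\ge f(y_k)(1-h^2g_k^TG_k)$. The last factor is $1-o(1)$ because $h^2B/W_2^2\to0$. Choose $\eta$ small relative to $\delta$. □

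Theorems 1 and 2 together determine the exponent. Let $\mathcal N(\epsilon)$ be the supremum of the number of APG iterations needed to reach $f(x_k)\le\epsilon$. The supremum is over all instances satisfying (A1)–(A5) with $n,\lambda,M,f(e)\le\log^6(1/\epsilon)$.

**Theorem 3.** *Let $t=\epsilon^a/(2\rho\lambda)$ with $a>0$ fixed. If $\rho=n/(1-\gamma)$ with $\gamma\in(0,1)$ fixed, then*

$$\lim_{\epsilon\to0}\frac{\log\mathcal N(\epsilon)}{\log(1/\epsilon)}=
\begin{cases}
\infty,&a<2+\dfrac2{3\gamma},\\[2mm]
\dfrac a2+\dfrac1{3\gamma},&a>2+\dfrac2{3\gamma}.
\end{cases}$$

*If $\rho=n+\sqrt n$, the limit is $\infty$ for every $a>0$.*

*Proof.* Here $h=\epsilon^{a/2+o(1)}$. Write $a_*=2+2/(3\gamma)$.

Let $a>a_*$. Then $N\le\epsilon^{-a/2-1/(3\gamma)-o(1)}$ and $\omega=\epsilon^{a-1}$. So (6) holds for small $\epsilon$, and Theorem 1 gives the upper bound.

For the lower bound, take $T=(h^\delta/(2\epsilon))^{1/(3\gamma)}$. For small $\delta$ this lies in $[1,T_*]$, so Theorem 2 gives $\mathcal N(\epsilon)\ge T/h$. Now let $\delta\to0$.

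Let $a<a_*$. Then $T_*^{-3\gamma}=\epsilon^{a/a_*+o(1)}$. Hence $h^\delta T_*^{-3\gamma}>\epsilon$ for every small fixed $\delta$, and Theorem 2 gives $\mathcal N(\epsilon)\ge h^{-1/\delta}$.

Finally, if $\rho=n+\sqrt n$, then $1-n/\rho\to0$. Theorem 2 applies with any fixed $\gamma\in(0,1]$, and we choose $\gamma$ so small that $a<a_*$. □

## 4 Comments

For these choices of $\rho$, the PG-algorithm has exponent at most $1$ whenever $\rho\ge n+\sqrt n$, by [7]. Theorem 3 therefore separates the two algorithms in favour of the one without momentum. The mechanism behind the threshold is visible in (18). Because $\log f$ need not be convex, consecutive iterates can gain energy, and this gain offsets the friction $3/k$ once $k$ is large.

The results have the following limits.

- They concern constant steplengths and the momentum rule (3). Variable steplengths and restarts are not covered, nor is the boundary value $a=2+2/(3\gamma)$.
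- The hard instances depend on the steplength and on the horizon, and their dimension grows polylogarithmically. We prove stagnation for any fixed polynomial number of iterations, not forever.
- The hard instances are not least-squares residuals of linear programs, so they do not contradict the experiments in [7]. They show that Assumptions I and II alone cannot give constant-step APG the rate observed there.
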